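\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Elementary Proofs of the Exact Price of Anarchy\\ for Two-Player Weighted Affine Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van den Bosse, Uetz and Walter expressed the price of anarchy of pure equilibria in two-player weighted affine congestion games as a function of the weights. Their six formulas cover simultaneous, symmetric simultaneous and sequential games, each with uniform and with proportional costs. Their upper bounds come from dual solutions guessed from the output of a linear programming solver. We prove the six formulas by hand, with one argument per type of game that serves both cost models and all weights. One statement needs a correction: for symmetric simultaneous games with uniform costs, the first breakpoint is at the weight ratio $2.023\ldots$ and not at $2$.
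\end{abstract}

\section{Introduction}

We consider two players of possibly different weights who share resources with affine costs, and ask how much more an equilibrium can cost than an optimum. The answer is the main result of van den Bosse, Uetz and Walter~\cite{BUW}, and our aim is a simpler, self-contained proof of it. We fix the model first and then compare the two proofs.

\paragraph{Problem definition.}
Player $i\in\{1,2\}$ has a weight $w_i\ge0$, where $w_1+w_2>0$, and picks an \emph{action} $A_i$ from a family $\mathcal A_i$ of subsets of a finite resource set. The game is \emph{symmetric} if $\mathcal A_1=\mathcal A_2$. It is a \emph{network routing game} if the resources are the arcs of a digraph and $\mathcal A_i$ consists of all paths from a vertex $s_i$ to a vertex $t_i$.

Resource $r$ costs $\alpha_r$ plus $\beta_r$ times the total weight of its users, where $\alpha_r,\beta_r\ge0$. We call it \emph{linear} if $\alpha_r=0$, \emph{constant} if $\beta_r=0$, and \emph{free} if both vanish. The \emph{latency} $\ell_i$ of player $i$ is the total cost of the resources in $A_i$. Her cost is $\gamma_i\ell_i$, where $\gamma_i=1$ for \emph{uniform} costs and $\gamma_i=w_i$ for \emph{proportional} costs. The social cost is $C=\gamma_1\ell_1+\gamma_2\ell_2$.

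After rescaling the weights and the $\beta_r$, we may assume throughout that
\[
 w_1=a,\qquad w_2=b,\qquad a+b=1.
\]
Writing $\alpha(S)$ and $\beta(S)$ for sums over a set $S$ of resources, we have, for $\{i,j\}=\{1,2\}$,
\begin{equation}\label{eq:latency}
 \ell_i(A_1,A_2)=\alpha(A_i)+w_i\beta(A_i)+w_j\beta(A_1\cap A_2).
\end{equation}

\paragraph{Equilibria.}
All strategies are pure. In a \emph{simultaneous} game we consider Nash equilibria, that is, profiles in which each action is a best response to the other. In a \emph{sequential} game player~1 moves first, and we consider the outcomes of subgame-perfect equilibria. Thus player~2 fixes a best response to every action of player~1, and player~1 chooses an action that is cheapest given these responses. Ties may be broken arbitrarily.

\paragraph{Price of anarchy.}
The price of anarchy of a class of games is the supremum of $C(E)/C(O)$ over its games, their equilibrium outcomes $E=(E_1,E_2)$, and all profiles $O=(O_1,O_2)$, with $0/0=1$. We abbreviate
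\[
 e_i=\ell_i(E),\qquad o_i=\ell_i(O),\qquad x=\frac{\max(w_1,w_2)}{\min(w_1,w_2)}\in[1,\infty].
\]
At $x=\infty$, formulas in $x$ are read as limits.

With proportional costs, a player of weight zero pays nothing and does not affect the other player, who therefore minimizes $C$. The price of anarchy is then $1$, as all our formulas for proportional costs assert. So we assume $\gamma_1,\gamma_2>0$. Then the equilibria are determined by the latencies alone, which allows us to treat both cost models together.

\paragraph{Contribution and known results.}
For arbitrarily many players and affine costs, the price of anarchy is $5/2$ without weights~\cite{AAE,CK}, and $(3+\sqrt5)/2$ with weights and proportional costs~\cite{AAE}. For two players of equal weight it is $2$ in general and $8/5$ in symmetric games~\cite{CK,CJKU}, while sequential play gives $3/2$~\cite{JU}. Table~\ref{tab:results} lists the six theorems of~\cite{BUW} for arbitrary weights.

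\begin{table}[ht]
\caption{The six classes. The column ``Networks'' tells whether the formula for fixed weights is also asserted for network routing games, both in~\cite{BUW} and here.}\label{tab:results}
\centering
\begin{tabular}{l|l|c|c|c|c}
Game & Costs & Networks & Worst weights & In~\cite{BUW} & Here\\\hline
simultaneous & uniform & yes & $1+2/\sqrt3$ & Thm.~1 & Thm.~\ref{thm:simuni}\\
simultaneous & proportional & yes & $\approx2.0411$ & Thm.~3 & Thm.~\ref{thm:simprop}\\
symmetric simultaneous & uniform & no & $2$ & Thm.~5 & Thm.~\ref{thm:symuni}\\
symmetric simultaneous & proportional & yes & $\approx1.6096$ & Thm.~8 & Thm.~\ref{thm:symprop}\\
sequential & uniform & yes & $2$ & Thm.~10 & Thm.~\ref{thm:sequni}\\
sequential & proportional & yes & $3/2$ & Thm.~12 & Thm.~\ref{thm:seqprop}
\end{tabular}
\end{table}

The only earlier proof that we know is the one in~\cite{BUW}. It uses a linear program in $32$ or $64$ cost coefficients. For each of eleven combinations of class and weight range, one solves the program for sample weights, guesses a parametric dual solution, and verifies it on every type of resource. The verification is printed for one of the eleven.

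We bound the two equilibrium latencies separately and only then form the social cost. For simultaneous and for sequential games this takes a few lines. For symmetric games we derive a small system of inequalities (Lemma~\ref{lem:sym}), which is combined with two multipliers. Each worst case then appears as a corner of a piecewise linear bound. No solver and no enumeration of resource types is needed.

The formulas and the worst-case games are due to~\cite{BUW}. Our instances are theirs, rescaled, slightly modified and merged into families. Testing an equilibrium against optimal actions is standard~\cite{AAE,CK}, as is using both optimal actions in a symmetric game~\cite{CK}. For sequential games we start from the same three best-response conditions as~\cite{BUW}, whose approach extends that of de Jong and Uetz~\cite{JU}. Adding inequalities with multipliers is weak duality, which Bil\`o~\cite{Bilo} developed into a general tool for congestion games. None of our proofs relies on a result of these papers.

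Our statements differ from the arXiv version of~\cite{BUW} in two respects. First, its Theorems~5 and~8 contain misprints, and we state the functions that are plotted in its Figure~1 and attained by its instances. Second, its Theorem~5 passes from the first expression to the second at $x=2$. There the two expressions equal $81/50$ and $34/21$, so the first is still the larger one. The correct breakpoint is $\xi\approx2.023$. The suprema over all weights are unaffected.

\paragraph{Outline.}
Sections~\ref{sec:sim}--\ref{sec:seq} contain the theorems and their lower bounds. The upper bounds are proved in Section~\ref{sec:upper}, and Section~\ref{sec:end} closes with some remarks.

\section{Results for simultaneous games}\label{sec:sim}

We number the players so that $a\ge b$. Both cost models use the following network, in which player $i$ travels from $s$ to $t_i$:
\[
\begin{array}{c|c|c|c}
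 s\to p & s\to q & q\to t_2 & p\to t_1,\ \ p\to t_2,\ \ q\to t_1\\\hline
 \text{linear }1 & \text{linear }a & \text{constant }1-ab & \text{free}
\end{array}
\]
In $E$, let player~1 go through $p$ and player~2 through $q$. Then $e=(a,1)$, and a player who switches paths keeps her latency. So $E$ is a Nash equilibrium. If both switch, we get a profile $O$ with $o=(a^2,b)$. Hence the price of anarchy is at least
\begin{equation}\label{eq:rho0}
 \rho_0=\frac{a\gamma_1+\gamma_2}{a^2\gamma_1+b\gamma_2}.
\end{equation}

\subsection{Uniform costs}

\begin{theorem}\label{thm:simuni}
For fixed weights and uniform costs, simultaneous two-player affine congestion games have price of anarchy
\[
 1+\frac{x^2+2x}{x^2+x+1}.
\]
A network routing game attains this value.
\end{theorem}

\begin{corollary}
The maximum over all weights is $1+2/\sqrt3$, reached at $x=1+\sqrt3$.
\end{corollary}

\begin{proof}
The derivative has the sign of $2+2x-x^2$.
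\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:simuni}]
Substituting $\gamma=(1,1)$, $a=x/(x+1)$ and $b=1/(x+1)$ turns $\rho_0$ into the stated value.
\end{proof}

\subsection{Proportional costs}

\begin{theorem}\label{thm:simprop}
For fixed weights and proportional costs, simultaneous two-player affine congestion games have price of anarchy
\[
 1+\frac{2x^2+x}{x^3+x+1}.
\]
A network routing game attains this value.
\end{theorem}

\begin{corollary}
The maximum over all weights is about $2.0411$, reached at $x\approx1.2704$.
\end{corollary}

\begin{proof}
The derivative has the sign of $1+4x+2x^2-2x^3-2x^4$. By Descartes' rule this polynomial has a single positive root, which is about $1.2704$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:simprop}]
For $\gamma=(a,b)$ we get $\rho_0=(a^2+b)/(a^3+b^2)$, which is the stated value.
\end{proof}

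\section{Results for symmetric simultaneous games}\label{sec:sym}

Again let $a\ge b$, and put
\[
 \kappa=1-ab=a^2+b=a+b^2.
\]
All worst cases belong to one family. It has six linear resources $u,v,z,u',v',n$ and two constant resources $c,d$, each named after its coefficient. Both players have the four actions
\[
 O_1=\{u,v,z,c\},\quad O_2=\{u',v',n\},\quad E_1=\{u,z,u'\},\quad E_2=\{v,z,v',d\}.
\]
We require
\begin{equation}\label{eq:indiff}
 au'=c+v,\qquad bv'+d=c+u,\qquad au+z=v'+an,\qquad bv+z+d=u'+bn.
\end{equation}
The first two equations say that in $E$ a switch to $O_1$ leaves the latency of player~1, respectively player~2, unchanged. The last two say the same about $O_2$. In particular $e_1,e_2\le P:=u+v+z+c$. By the first two equations, player~1 would have latency $v+z+v'+d\ge P$ on $E_2$, and player~2 would have latency $u+z+u'\ge P$ on $E_1$. So $E$ is a Nash equilibrium.

Table~\ref{tab:games} lists four nonnegative solutions $G_1,\dots,G_4$ of~\eqref{eq:indiff}. We write $\rho_k$ for the ratio $C(E)/C(O)$ in $G_k$.

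\begin{table}[ht]
\caption{Coefficients and latencies of the four symmetric games.}\label{tab:games}
\[
\begin{array}{c|cccccc|cc}
 & u & v & z & u' & v' & n & c & d\\\hline
G_1 & b & a & \kappa & 1 & 1 & 0 & 0 & 0\\
G_2 & 0 & a-b & \kappa & 1-b^2 & \kappa & 0 & b\kappa & 0\\
G_3 & 0 & 0 & b & a & b & 0 & a^2 & a-b\\
G_4 & 0 & a(a-b) & a\kappa & a-b & 0 & \kappa & 0 & 0
\end{array}
\]
\[
\begin{array}{c|cc|cc}
 & e_1 & e_2 & o_1 & o_2\\\hline
G_1 & 1+a & 1+b & a(1+\kappa) & 2b\\
G_2 & 1+a^2-ab^2 & 1+a^2b & \kappa+a(a-b) & b(1+a)\\
G_3 & \kappa & \kappa & a & b\\
G_4 & a^2(1+a) & a^2(1+b) & a^3(1+a) & ab(1+a)
\end{array}
\]
\end{table}

The games $G_1$ and $G_4$ have $c=d=0$ and can be played on a network. Take the two paths
\[
 s\xrightarrow{\ u\ }p\xrightarrow{\ z\ }q\xrightarrow{\ v\ }t,
 \qquad
 s\xrightarrow{\ v'\ }p'\xrightarrow{\ n\ }q'\xrightarrow{\ u'\ }t,
\]
and add free arcs $p'\to p$ and $q\to q'$. Besides the four actions, the only $s$--$t$ path is $\{v',z,u'\}$. By taking it, player~1 would replace the payment $au$ by $v'$, and player~2 would replace $bv$ by $u'$. Neither gains, since $u=bv'$ and $v=au'$.

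\subsection{Uniform costs}

By Descartes' rule, each of the polynomials
\[
 f(x)=x^5+2x^4-x^3-10x^2-8x-2,\qquad h(x)=x^3-2x^2-3x-2
\]
has a single positive root. We call these roots $\xi\approx2.023$ and $\tau\approx3.153$, respectively.

\begin{theorem}\label{thm:symuni}
For fixed weights and uniform costs, symmetric simultaneous two-player affine congestion games have price of anarchy
\begin{enumerate}
\item[(a)] $\dfrac{3(x+1)^3}{2x^3+5x^2+6x+2}$ if $1\le x\le\xi$,
\item[(b)] $\dfrac{3x^3+8x^2+5x+2}{2x^3+4x^2+4x+2}$ if $\xi\le x\le\tau$,
\item[(c)] $\dfrac{2(x^2+x+1)}{(x+1)^2}$ if $x\ge\tau$.
\end{enumerate}
\end{theorem}

\begin{corollary}
The supremum over all weights is $2$, also for symmetric network routing games.
\end{corollary}

\begin{proof}
Each numerator is, coefficient by coefficient, at most twice its denominator. Conversely, take two parallel arcs with coefficient $1$, one linear and one constant. Sharing the linear arc is an equilibrium of cost $2$. Moving player~1 to the constant arc gives cost $1+b$, which tends to $1$ as $b\to0$.
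\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:symuni}]
Table~\ref{tab:games} gives
\[
 \rho_1=\frac{3}{2-a^2b},\qquad \rho_2=\frac{2+a^2+ab(a-b)}{2\kappa},\qquad \rho_3=2\kappa,
\]
which are the expressions in (a), (b) and (c). Clearing denominators shows that $\rho_2-\rho_1$ has the sign of $f(x)$, and that $\rho_3-\rho_2$ has the sign of $(x-1)h(x)$. Hence the stated value is exactly $\max(\rho_1,\rho_2,\rho_3)$.
\end{proof}

\subsection{Proportional costs}

Let $\sigma\approx2.148$ be the positive root of $x^3-(x+1)^2$, so that $x\le\sigma$ means $a^3\le b$. Multiplying this polynomial by $x+1$ gives the quartic that defines $\sigma$ in~\cite{BUW}.

\begin{theorem}\label{thm:symprop}
For fixed weights and proportional costs, symmetric simultaneous two-player affine congestion games have price of anarchy
\begin{enumerate}
\item[(a)] $\dfrac{2x^4+6x^3+8x^2+6x+2}{2x^4+3x^3+4x^2+4x+2}$ if $1\le x\le\sigma$,
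\item[(b)] $\dfrac{2x^4+4x^3+4x^2+2x}{2x^4+x^3+2x^2+3x+1}$ if $x\ge\sigma$.
\end{enumerate}
A symmetric network routing game attains this value.
\end{theorem}

\begin{corollary}
The maximum over all weights is about $1.6096$, reached at $x\approx1.1940$.
\end{corollary}

\begin{proof}
The derivative of (a) has the sign of $2+8x+13x^2+6x^3-6x^4-8x^5-3x^6$, whose single positive root is about $1.1940$. Expression (b) is below $8/5$ for $x\ge2$, since this amounts to $(x-2)(6x^3-4x)+6x+8>0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:symprop}]
In $G_1,\dots,G_4$ the equilibrium costs $2\kappa$, $(1+a)\kappa$, $\kappa$ and $2a^2\kappa$. With $S=a^2+b^2$, the profile $O$ costs
\[
 2S-a^3b,\qquad (1+a)S-ab(a-b),\qquad S,\qquad 2a^2S-ab(a^3-b^2).
\]
So $\rho_1$ and $\rho_4$, which come from network routing games, are the expressions in (a) and (b). To compare all four ratios, write
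\[
 \rho_k=\frac{2\kappa}{2S-ab(a-b\theta_k)},\qquad
 (\theta_1,\theta_2,\theta_3,\theta_4)=\Bigl(a,\ \frac{1+b}{1+a},\ \frac ab,\ \frac b{a^2}\Bigr).
\]
Clearly $\theta_3\ge\theta_1$. Since $1+a=(1+ab)+a^2$, the number $\theta_2$ is the mediant of $1/(1+ab)\ge\theta_1$ and $b/a^2=\theta_4$, so it lies between them. The smallest $\theta_k$ is therefore $\theta_1$ if $a^3\le b$, and $\theta_4$ otherwise. Hence the stated value is exactly $\max_k\rho_k$.
\end{proof}

\section{Results for sequential games}\label{sec:seq}

Now either player may be the heavier one. For a parameter $z\in[0,1]$, let player $i$ travel from $s_i$ to $t_i$ in the following network, where $(\cdot)^+$ is the positive part:
\[
\begin{array}{c|c||c|c|c|c|c}
\multicolumn{2}{c||}{\text{linear arcs}}&\multicolumn{5}{c}{\text{constant arcs}}\\
 s_1\to m & m\to t_2 & m\to t_1 & t_2\to t_1 & s_2\to s_1 & s_2\to m & s_2\to t_2\\\hline
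 z & 1-z & (a-z)^+ & (z-a)^+ & 0 & z & 1
\end{array}
\]
Player~1 has the paths $O_1=s_1mt_1$ and $E_1=s_1mt_2t_1$. Player~2 has the paths $F=s_2s_1mt_2$, $O_2=s_2mt_2$ and $E_2=s_2t_2$.

After $O_1$, the three paths of player~2 have latencies $b+az$, $b+az$ and $1$, and we let her answer with $F$. After $E_1$, all three have latency $1$, and we let her answer with $E_2$. Either way player~1 has latency $\max(a,z)$, so $E$ is a subgame-perfect outcome. We have $e=(\max(a,z),1)$ and $o=(\max(a,z)-bz,\ b+az)$. Thus $C(E)/C(O)=1+R(z)$, where
\begin{equation}\label{eq:R}
 R(z)=\frac{\gamma_1bz+\gamma_2a(1-z)}{\gamma_1\bigl(\max(a,z)-bz\bigr)+\gamma_2(b+az)}.
\end{equation}

\subsection{Uniform costs}

\begin{theorem}\label{thm:sequni}
For fixed weights and uniform costs, sequential two-player affine congestion games in which player~1 moves first have price of anarchy
\begin{enumerate}
\item[(a)] $1+\dfrac{w_1}{w_1+w_2}$ if $w_2\le w_1$,
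\item[(b)] $1+\dfrac{2w_1w_2}{2w_1^2+w_1w_2+w_2^2}$ if $w_1\le w_2\le2w_1$,
\item[(c)] $1+\dfrac{w_2}{2w_1+w_2}$ if $2w_1\le w_2$.
\end{enumerate}
A network routing game attains this value.
\end{theorem}

\begin{corollary}
The supremum over all weights is $2$.
\end{corollary}

\begin{proof}
All three fractions are at most $1$, and the first tends to $1$ as $w_2/w_1\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sequni}]
On each of $[0,a]$ and $[a,1]$, the function $R$ is a quotient of affine functions and hence monotone. So its maximum is one of
\[
 R(0)=a,\qquad R(a)=\frac{2ab}{2a^2+b},\qquad R(1)=\frac{b}{1+a},
\]
which are the fractions in (a), (b) and (c). The difference $R(0)-R(a)$ has the sign of $a(a-b)$, and $R(a)-R(1)$ has the sign of $b(2a-b)$. Hence the stated value is exactly $1+\max R$.
\end{proof}

\subsection{Proportional costs}

\begin{theorem}\label{thm:seqprop}
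For fixed weights and proportional costs, sequential two-player affine congestion games have price of anarchy
\[
 1+\frac{w_1w_2}{w_1^2+w_2^2}.
\]
A network routing game attains this value.
\end{theorem}

\begin{corollary}
The maximum over all weights is $3/2$, reached exactly for equal weights.
\end{corollary}

\begin{proof}
The gap to $3/2$ is $(w_1-w_2)^2/(2w_1^2+2w_2^2)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:seqprop}]
Here $R(z)=ab/(a\max(a,z)+b^2)$, which is largest at $z=0$. Again the stated value is exactly $1+\max R$.
\end{proof}

\section{Direct proofs of the upper bounds}\label{sec:upper}

Let $E$ be an equilibrium outcome and $O$ any profile of an arbitrary game in the class at hand.

\paragraph{Simultaneous games.}
Let $a\ge b$. By~\eqref{eq:latency}, player $i$ has latency at most $\alpha(O_i)+\beta(O_i)$ after switching to $O_i$, while $o_i$ is at least $w_i$ times this amount. The switch of player~2 also gives $e_2\le o_2+a\beta(E_1\cap O_2)\le o_2+e_1$. Thus
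\[
 o_1\ge ae_1,\qquad o_2\ge be_2,\qquad o_2\ge e_2-e_1,
\]
and consequently
\[
 C(O)\ge L(e):=\gamma_1ae_1+\gamma_2\max(be_2,\ e_2-e_1).
\]
The function $L$ is linear on each side of the ray through $(a,1)$. So it suffices to check $\gamma_1e_1+\gamma_2e_2\le\rho_0L(e)$ at the points $(1,0)$, $(a,1)$ and $(0,1)$. There the quotient $(\gamma_1e_1+\gamma_2e_2)/L(e)$ equals $1/a$, $\rho_0$ and $1$. Since $a\ge b$, formula~\eqref{eq:rho0} gives $\rho_0\ge1/a\ge1$. This proves Theorems~\ref{thm:simuni} and~\ref{thm:simprop}.\qed

\paragraph{Sequential games.}
Let $F$ be the answer of player~2 to $O_1$ in her equilibrium strategy, and put
\[
 z=\beta(O_1\cap F),\qquad y=\max\bigl(z,\ \beta(E_1\cap F)\bigr).
\]
Subgame perfection gives $e_1\le\ell_1(O_1,F)$, $e_2\le\ell_2(E_1,F)$ and $\ell_2(O_1,F)\le o_2$. By~\eqref{eq:latency}, these imply
\[
 e_1-o_1\le bz,\qquad e_2-o_2\le a(y-z),\qquad o_2\ge by+az.
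\]
Furthermore $o_1+bz\ge az+bz=z$ and $o_1+bz\ge e_1\ge a\beta(E_1\cap F)$, so that
\[
 o_1\ge\max(ay,z)-bz.
\]
If $y=0$, then $C(E)\le C(O)$. Otherwise scale all resource costs so that $y=1$, and hence $z\in[0,1]$. The four displayed bounds now say that $C(E)-C(O)$ is at most the numerator of~\eqref{eq:R}, and that $C(O)$ is at least its denominator. So $C(E)\le(1+R(z))\,C(O)$. This proves Theorems~\ref{thm:sequni} and~\ref{thm:seqprop}.\qed

\paragraph{Symmetric simultaneous games.}
Let $a\ge b$. For $b=0$ only uniform costs need attention, and Theorem~\ref{thm:simuni} gives the required bound $2$. So let $b>0$. Put $X=O_1\setminus O_2$ and $Y=O_2\setminus O_1$, and define
\begin{gather*}
 P=\alpha(O_1)+\beta(O_1),\qquad c=P-\beta(X),\qquad Q=o_2/b,\\
 y=\beta(Y\cap E_1\cap E_2),\qquad H=ab(Q-y).
\end{gather*}
Then $c\ge0$, $H\le abQ$ and
\begin{equation}\label{eq:opt}
 C(O)=\gamma_1(aP+bc)+\gamma_2bQ.
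\end{equation}
In the games of Section~\ref{sec:sym}, the symbols $P$ and $c$ keep their earlier values.

\begin{lemma}\label{lem:sym}
In a symmetric game with $a\ge b>0$, every Nash equilibrium satisfies
\begin{subequations}\label{eq:system}
\begin{align}
 (1+b)e_1&\le P+bc+H,\label{eq:one}\\
 (1+a)e_2&\le P+ac+H,\label{eq:two}\\
 \max(e_1,e_2)&\le P,\label{eq:max}\\
 ae_1+be_2&\le Q-H.\label{eq:mean}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Let $\{i,j\}=\{1,2\}$. We claim that
\begin{align}
 e_i&\le P-w_j\beta(X\setminus E_j),\label{eq:d1}\\
 e_i&\le w_iQ+w_j\beta(Y\cap E_j),\label{eq:d2}\\
 w_j\beta(Y\cap E_j)+w_iy&\le c+\beta(X\setminus E_j).\label{eq:d3}
\end{align}
The first inequality holds because player $i$ can switch to $O_1$.

For the second, write $o_2=c'+b\beta(Y)$ with $c'=\alpha(O_2)+\beta(O_1\cap O_2)$. After switching to $O_2$, player $i$ has latency at most $c'+w_i\beta(Y)+w_j\beta(Y\cap E_j)$. Here $c'+w_i\beta(Y)\le w_iQ$, because $w_i\ge b$.

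For the third, let player $j$ switch to $O_1$. Her latency on $X\cap E_j$ does not change. The rest of her latency is at least the left side of~\eqref{eq:d3} before the switch, and at most the right side after it.

Now~\eqref{eq:max} follows from~\eqref{eq:d1}. Adding $w_j$ times~\eqref{eq:d2} and $w_j$ times~\eqref{eq:d3} to~\eqref{eq:d1} gives $(1+w_j)e_i\le P+w_jc+H$, which is~\eqref{eq:one} and~\eqref{eq:two}. Finally, $\beta(Y\cap E_1)+\beta(Y\cap E_2)\le\beta(Y)+y\le Q+y$. Multiplying~\eqref{eq:d2} by $w_i$ and summing over $i$ therefore gives
\[
 ae_1+be_2\le(a^2+b^2)Q+ab(Q+y)=Q-H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:symuni} and~\ref{thm:symprop}]
Both cost models satisfy $b\gamma_1\le\gamma_2\le\gamma_1$. Put
\[
 \pi=\min(a\gamma_1,\ \gamma_2/a)\ge b\gamma_2.
\]
Let $g=1$ if $\pi=a\gamma_1$, and $g=4$ otherwise. For uniform costs $g=1$. By Section~\ref{sec:sym}, it thus suffices to show that $C(E)\le\rho\,C(O)$ for $\rho=\max(\rho_g,\rho_2,\rho_3)$.

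\medskip\noindent\textbf{Step 1: a lower bound on $C(O)$.}
Call a pair $\lambda=(\lambda_1,\lambda_2)\ge0$ with sum $\Lambda$ \emph{admissible} if
\[
 b\gamma_2\le\Lambda\le\pi\qquad\text{and}\qquad b\lambda_1+a\lambda_2\le b\gamma_1.
\]
For such a pair put $\nu=b(\gamma_2-a\Lambda)/\kappa$. Then $0\le\nu\le b\gamma_2\le\Lambda$ and $\nu+ab(\Lambda-\nu)=b\gamma_2$. Add the four inequalities~\eqref{eq:system} with the multipliers $\lambda_1$, $\lambda_2$, $a\gamma_1-\Lambda$ and $\nu$. The right side becomes
\[
 a\gamma_1P+(b\lambda_1+a\lambda_2)c+\nu Q+(\Lambda-\nu)H,
\]
which is at most $C(O)$ by~\eqref{eq:opt} and $H\le abQ$. Hence
\begin{equation}\label{eq:key}
 C(O)\ge L_\lambda(e):=(1+b)\lambda_1e_1+(1+a)\lambda_2e_2+(a\gamma_1-\Lambda)\max(e_1,e_2)+\nu(ae_1+be_2).
\end{equation}

\medskip\noindent\textbf{Step 2: cases of equality.}
In the games of Section~\ref{sec:sym} we have $y=0$, $H=abQ$ and $Q=u'+v'+n$. Since the players are indifferent to switching to $O_1$ or $O_2$,
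\[
 e_1=P-bu=aQ+bv',\qquad e_2=P-av=bQ+au'.
\]
With the first two equations of~\eqref{eq:indiff}, the four inequalities~\eqref{eq:system} therefore have the slacks $bd$, $0$, $\min(bu,av)$ and $abn$. So in these games
\[
 C(O)-L_\lambda(e)=\lambda_1bd+(a\gamma_1-\Lambda)\min(bu,av)+\nu abn+(b\gamma_1-b\lambda_1-a\lambda_2)c.
\]
We say that $\lambda$ is \emph{tight} for $G_k$ if this difference vanishes. The zeros in Table~\ref{tab:games} show that $\lambda$ is tight
\begin{itemize}
\item for $G_g$ if $\Lambda=\pi$ (for $g=4$ this makes $\nu=0$),
\item for $G_2$ if $b\lambda_1+a\lambda_2=b\gamma_1$,
\item for $G_3$ if $b\lambda_1+a\lambda_2=b\gamma_1$ and $\lambda_1=0$.
\end{itemize}

\medskip\noindent\textbf{Step 3: interpolation.}
We may assume $e\ne0$. The quotient $\psi_\lambda=L_\lambda(e)/(\gamma_1e_1+\gamma_2e_2)$ depends on $e$ only through $\eta=e_1/e_2\in[0,\infty]$. By~\eqref{eq:key}, it suffices to find for every $\eta$ an admissible $\lambda$ with $\psi_\lambda(\eta)\ge1/\rho$. Let $\eta_k$ be the value of $\eta$ in $G_k$. By Table~\ref{tab:games}, all $\eta_k$ are at least $\eta_3=1$. If $\lambda$ is tight for $G_k$, then $\psi_\lambda(\eta_k)=1/\rho_k$.

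On each of the ranges $\eta\le1$ and $\eta\ge1$, the function $L_\lambda$ is linear, say $\mu_1e_1+\mu_2e_2$. There $\psi_\lambda$ is an average of $\mu_1/\gamma_1$ and $\mu_2/\gamma_2$, in which the weight of the former grows with $\eta$. So $\psi_\lambda$ is monotone on each range. We need the direction in two situations.
\begin{itemize}
\item[(i)] If $\lambda_2=0$, then $\psi_\lambda$ is nondecreasing for $\eta\ge1$, because $\mu_1\ge a\gamma_1$ and $\mu_2=b\nu\le a\gamma_2$.
\item[(ii)] If $\lambda_1=0$, then $\psi_\lambda$ is nonincreasing for $\eta\le1$, because $\mu_1=a\nu\le a\gamma_1$ and $\mu_2\ge a\gamma_1\ge a\gamma_2$. If also $\Lambda=a\gamma_1$, the maximum drops out of~\eqref{eq:key} and the same holds for all $\eta$.
\end{itemize}

\noindent\textbf{Case $\eta\ge\eta_g$.}
The pair $\lambda=(\pi,0)$ is admissible and tight for $G_g$. By (i), $\psi_\lambda(\eta)\ge1/\rho_g$.

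\medskip\noindent\textbf{Case $\eta\le\eta_g$ and $a^2\le b$.}
Now $a^2\gamma_1\le b\gamma_1\le\gamma_2$. So $\pi=a\gamma_1$, and $\lambda=(0,\pi)$ is admissible and tight for $G_g$. By (ii), $\psi_\lambda(\eta)\ge1/\rho_g$.

\medskip\noindent\textbf{Case $\eta\le\eta_g$ and $a^2>b$.}
Now $b\pi\le b\gamma_1\le a\pi$. The pair $\lambda=(0,b\gamma_1/a)$ is admissible and tight for $G_2$ and $G_3$. It settles $\eta\le1$ by (ii), and $1\le\eta\le\eta_2$ by monotonicity. As $b\gamma_1$ lies between $b\pi$ and $a\pi$, there is also a pair $\lambda\ge0$ with $\Lambda=\pi$ and $b\lambda_1+a\lambda_2=b\gamma_1$. It is admissible and tight for $G_2$ and $G_g$, so it settles $\eta_2\le\eta\le\eta_g$ by monotonicity.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The inequalities between the latencies do not involve the cost model, which enters only when the worst corner is selected. This explains why the same games recur for uniform and proportional costs. The three sequential ranges correspond to the points $z=0,a,1$ of a single family, and the threshold $\sigma$ marks where the two terms in $\pi=\min(a\gamma_1,\gamma_2/a)$ coincide.

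Since $G_1$ can be played on a network, Theorem~\ref{thm:symuni}(a) also holds for symmetric network routing games. Like~\cite{BUW}, we do not determine the value for such games with uniform costs and a fixed ratio $\xi<x<\infty$, nor the value for symmetric sequential games.

\end{document}
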